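# The sharp pollution threshold for the finite element approximation of non-coercive convection-diffusion equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Galerkin approximation of $-\Delta y+b\cdot\nabla y=u$, with homogeneous Dirichlet data, by Lagrange elements of degree $k$. The domain is convex, of dimension $n=2$ or $3$, and smooth if $k\ge2$. The field $b$ has size $\beta\gg1$, both $b$ and $\operatorname{div}b$ have $k-1$ derivatives bounded at the length scale $1/\beta$, and no sign condition is imposed. The solution operator can be exponentially large in $\beta$, and the classical analysis then needs exponentially fine meshes. We prove that the relative error is at most $C(h^2\beta^2+h^{2k}\beta^{2k+n})$ once this quantity is small. This holds in the $L^2$ operator norm, and locally for positive slowly varying data. The exponent $2k+n$ in the local estimate is optimal, and not only for the Galerkin method. For $u=1$, every deterministic algorithm that uses $h^{-n}$ linear measurements of $b$ has a worst-case local relative error of at least $c\min\{1,h^{2k}\beta^{2k+n}\}$. For multiples of a fixed gradient-like field with non-degenerate interior zeros, the upper bounds hold with $2k+1$ in place of $2k+n$.

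**Mathematics Subject Classification** 65N30 · 65N15 · 35J25 · 65Y20

## 1 Introduction

This paper deals with the finite element approximation of

$$\mathcal Ay:=-\Delta y+b(x)\cdot\nabla y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma,\tag{1.1}$$

where $\Omega\subset\mathbb R^n$, $n=2$ or $3$, is a convex domain with boundary $\Gamma$, $|b|\le\beta$, and $\beta$ is large. The bilinear form

$$a(y,z)=\int_\Omega\big(\nabla y\cdot\nabla z+(b\cdot\nabla y)z\big)\,dx$$

need not be coercive, but the maximum principle provides a solution operator $S:u\mapsto y$. Given a Lagrange space $Y_h\subset H^1_0(\Omega)$ of degree $k$, we look for $y_h=S_hu\in Y_h$ such that

$$a(y_h,z_h)=(u,z_h)\quad\forall z_h\in Y_h.\tag{1.2}$$

Casas, Mateos and Rösch [6] analyze control problems governed by an equation of this type with an additional monotone nonlinearity. Their discrete theory rests on the linear case [6, Lemma 3.1]. There, following Schatz [19], they require $h$ to be small compared with the reciprocal of a stability constant that is at least $\|S\|$.

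This norm can be exponentially large. If $b=\beta x$ and $B(0,r)\subset\Omega\subset B(0,1)$, then $v=e^{\beta r^2/4}-e^{\beta|x|^2/4}$ satisfies $\mathcal Av\le C\beta$. Hence $\tau=S1$ exceeds $e^{c\beta}$ near the origin. The function $\tau$ is the mean exit time of the diffusion generated by $-\mathcal A$, and its exponential growth expresses metastability; see [16]. For such fields the classical argument covers no mesh of practical size. Our aim is to find the resolution that an accurate solution really needs.

Section 2 contains the assumptions and some elliptic estimates. In Sect. 3 we show that $\nabla S$ has a norm of polynomial size in spaces weighted by adjoint states. In Sect. 4 we deduce that, for $b$ in the class $\mathcal B_\beta$ of Assumption 2,

$$\|S-S_h\|\le C\big(h^2\beta^2+h^{2k}\beta^{2k+n}\big)\|S\|\tag{1.3}$$

whenever the bracket is small. The same bound holds for the relative error of $\tau$ in every ball of radius $1/\beta$. Polygonal and polyhedral domains are allowed if $k=1$; otherwise $\Gamma$ is smooth. The exponent $2k+n$ improves to $2k+1$ for the gradient-like fields of Assumption 3, which may have any number of wells.

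In Sect. 5 we prove that no deterministic method based on $h^{-n}$ linear measurements of $b$ avoids the term $h^{2k}\beta^{2k+n}$. Thus, to compute $\tau$ to a fixed small local relative error throughout $\mathcal B_\beta$, a number of measurements of order $\beta^{n+n^2/(2k)}$ is necessary and sufficient. The unstabilized Galerkin method attains this order. In particular, a small mesh Péclet number $h\beta$ does not guarantee accuracy.

Only the linear equation (1.1) is treated. The lower bound concerns accuracy in the worst case. We do not claim that our mesh condition is necessary for solvability, or that the exponent $2k+1$ is optimal.

We close with the related literature. The asymptotic theory of (1.2) is developed in [1,6,19], and singular Galerkin matrices for a strong confining field are exhibited in [21]. Modified schemes that remain solvable on coarse meshes are studied in [5,7,15]. Among these, [15] uses a positive solution of the adjoint equation as a weight. We know of no published bound for (1.2) that is polynomial in $\beta$ for general non-coercive fields.

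Estimate (1.3) resembles the pollution estimates for the Helmholtz equation [11,12], and Sect. 5 addresses the analogue of a question of Babuška and Sauter [2]. We borrow the shifted projection and the splitting of the solution operator from that literature [8,11,12]. However, the mesh condition in [12] contains the norm of the solution operator, and ours does not. The model for this independence is O'Cinneide's theorem [17], by which the relative sensitivity of the stationary law of a Markov chain is controlled by its number of states. Theorem 3.1 is related to the gradient inequalities for Green's functions in [9]; what matters here is its dependence on a large drift.

NOTATION: $(\cdot,\cdot)$ is the $L^2$ product, $\|S\|$ is the operator norm in $L^2$, and $\mathcal A^*\psi=-\Delta\psi-\operatorname{div}(b\psi)$. The positive constants $c,C$ depend only on $\Omega$, $k$, the regularity of the meshes, and the parameters fixed in each statement. They never depend on $h$, $\beta$ or $b\in\mathcal B_\beta$. We write $X\asymp Y$ if $cY\le X\le CY$. We always suppose $\beta\ge\beta_0$, a sufficiently large constant of the same kind. The local relative error is

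$$\operatorname{err}(y,z)=\sup_{x\in\Omega}\frac{\|y-z\|_{L^2(\Omega\cap B(x,1/\beta))}}{\|y\|_{L^2(\Omega\cap B(x,1/\beta))}}.$$

## 2 Preliminary results

The following two assumptions are in force throughout.

**Assumption 1** The domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is bounded, convex and contains the origin. Either $k\ge1$ and $\Gamma$ is of class $C^\infty$, or $k=1$ and $\Omega$ is a polygon or a polyhedron.

**Assumption 2** The field $b$ belongs to the class $\mathcal B_\beta$ defined by

$$\|\nabla^jb\|_{L^\infty(\Omega)}\le\beta^{j+1},\qquad\|\nabla^j\operatorname{div}b\|_{L^\infty(\Omega)}\le\beta^{j+2},\qquad0\le j\le k-1.\tag{2.1}$$

Both $\mathcal A$ and $\mathcal A^*$ are isomorphisms from $H^2\cap H^1_0$ onto $L^2$; see [13, Theorems 8.1 and 8.3] and [14, Theorem 3.2.1.2]. The operator $S$ preserves positivity and, by duality, so does $S^*$.

All proofs take place in $D=\beta\Omega$. We replace $y,u,b$ by $\beta^2y(\cdot/\beta)$, $u(\cdot/\beta)$, $\beta^{-1}b(\cdot/\beta)$ and keep the names of the functions and operators. Relative errors do not change, and the bounds in (2.1) become $1$. The mesh size becomes $\sigma=h\beta$, and $|D|\asymp N:=\beta^n$. Assumption 3, Theorems 4.2 and 5.1, and Corollary 5.3 are stated in the original variables.

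Put $D(x,r)=D\cap B(x,r)$, $d=\operatorname{dist}(\cdot,\partial D)$ and $D_\eta=\{x\in D:d(x)>\eta\}$. By convexity, every $D(x,1/2)$ with $x\in D$ contains a ball of a fixed radius, and $|D(x,r)\setminus D_\eta|\le C_r\eta$. For $\eta\le1$, the set $D_\eta$ is convex and contains a ball of radius $c\beta$.

A *weight of rate $\mu$* is a positive measurable function such that $\omega(x)\le e^{\mu(1+|x-x'|)}\omega(x')$ for $x,x'\in D$. We define

$$[f](x)=\|f\|_{L^2(D(x,1))},\qquad\|f\|_\omega=\int_D\omega\,[f]\,dx,\qquad\|f\|_{j,\omega}=\sum_{i=0}^j\|\nabla^if\|_\omega.$$

A covering argument and Fubini's theorem give

$$\|f\|_{L^2(D(x,r))}\le C_r\int_{D(x,r+1)}[f]\,dz,\qquad\int_D\omega|f|\,dx\le C_\mu\|f\|_\omega.\tag{2.2}$$

Let $\mathcal L$ denote $\mathcal A$ or $\mathcal A^*$. For $v\in H^1_0(D)$ and $0\le j\le k-1$, local elliptic regularity states that

$$\|v\|_{H^{j+2}(D(x,1))}\le C\big(\|\mathcal Lv\|_{H^j(D(x,2))}+\|v\|_{L^1(D(x,2))}\big).\tag{2.3}$$

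The constant is uniform in $\beta$. Indeed, dilation flattens a smooth boundary, and the inequality $\|\nabla^2v\|_{L^2}\le\|\Delta v\|_{L^2}$ for convex domains is scale invariant. Integrating (2.3) against a weight, we get

$$\|v\|_{2,\omega}\le C_\mu\Big(\|\mathcal Av\|_\omega+\int_D\omega|v|\Big),\qquad\|\nabla v\|_{j+1,\omega}\le C_\mu\Big(\|\mathcal Av\|_{j,\omega}+\int_D\omega|\nabla v|\Big).\tag{2.4}$$

For the second inequality, if $B(x,2)\subset D$ we apply the interior estimate to $v$ minus its mean and use Poincaré's inequality. Otherwise we use Friedrichs' inequality in $B(x,4)$.

We also need three classical facts [13, Theorems 8.17, 8.18, 8.25 and 9.26].

- **(H1)** If $\psi\ge0$, $\mathcal A^*\psi\ge0$ and $s|b|\le C_0$ in $B(x,4s)\subset D$, then $s^{-n/2}\|\psi\|_{L^2(B(x,2s))}\le C\inf_{B(x,s)}\psi$, with $C$ depending only on $C_0$.
- **(H2)** If $\psi\ge0$ in $B(x,4s)\subset D$ and $s\le1$, then $\sup_{B(x,s)}\psi\le C(\inf_{B(x,s)}\psi+\sup_{B(x,4s)}|\mathcal L\psi|)$.
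- **(H3)** If $\psi\in H^1_0(D)$ and $p>0$, then $\sup_{D(x,r)}|\psi|\le C_{p,r}(\|\psi\|_{L^p(D(x,2r))}+\sup_{D(x,2r)}|\mathcal L\psi|)$.

The next lemma is a Carleson estimate, proved as in [10].

**Lemma 2.1** *Let $\rho$ be a weight of rate $\mu$, and let $\psi=S\rho$ or $\psi=S^*\rho$. For $0<\eta\le1\le r$,*

$$\rho(x)+\sup_{D(x,r)}\psi\le C_{\mu,\eta,r}\,\psi(x)\quad\forall x\in D_\eta,\tag{2.5}$$

$$\rho(x)+\sup_{D(x,r)}\psi\le C_{\mu,r}\int_{D(x,1)}\psi\,dz\quad\forall x\in D.\tag{2.6}$$

*In particular, $[\psi]$ is a weight whose rate is bounded in terms of $\mu$. Moreover, $\rho+\psi\le C[\psi]$ in $D$ and $[\psi]\le C_\eta\psi$ in $D_\eta$.*

*Proof* Let $x\in D_\eta$. Take a smooth bump $\theta$ supported in $B(x,\eta)$ with $\theta(x)=1$ and $|\mathcal L\theta|\le C$. Then $\mathcal L(\psi-c\rho(x)\theta)\ge0$, so that $\psi(x)\ge c\rho(x)$.

Let $z\in D(x,2r)$. Since $d$ is concave, $d(z+t(x-z))\ge(1-t)d(z)+t\eta$ for $0\le t\le1$. Hence $z$ and $x$ are joined by a chain of at most $C(1+\log^+(1/d(z)))$ balls to which (H2) applies. This yields $\psi(z)\le C(1+d(z)^{-\gamma})\psi(x)$ for some constant $\gamma>0$. Therefore $\|\psi\|_{L^p(D(x,2r))}\le C\psi(x)$ for $p=1/(2\gamma)$, and (H3) implies (2.5).

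To get (2.6), average (2.5) over a ball of fixed radius whose double lies in $D(x,1)$. □

## 3 Weighted stability of the state equation

Let $\mu_0\ge1$ be the rate that Lemma 2.1 provides for $\mu=1$. Put $\mu_1=\mu_0+1$, and let $\mu_2\ge\mu_1$ be the rate provided for $\mu=\mu_1$. From now on

$$\rho\text{ is a weight of rate }\mu_1,\qquad\psi=S^*\rho,\qquad\omega=[\psi].\tag{3.1}$$

A better estimate will be available under the following additional hypothesis.

**Assumption 3** We have $b=\beta b_0$, where $b_0\in C^k(\bar\Omega)^n$ is fixed and $|b_0|\le1$. There exist $U\in C^2(\bar\Omega)$ and a finite set $Z\subset\Omega$ such that

$$|b_0|+|\nabla U|\le C\operatorname{dist}(\cdot,Z),\qquad b_0\cdot\nabla U\ge c\operatorname{dist}(\cdot,Z)^2\quad\text{in }\bar\Omega.$$

If $Z$ is empty, the distance is replaced by $1$.

For example, $b_0$ can be the gradient of a smooth Morse function without critical points on $\Gamma$, scaled so that $|b_0|\le1$. Whenever Assumption 3 is used, the constants and $\beta_0$ may depend on $b_0$ and $U$. We set

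$$\kappa=\beta^n\ \text{ in general},\qquad\kappa=\beta\ \text{ under Assumption 3}.$$

**Theorem 3.1** *With the notation (3.1), every $r\in L^2(D)$ satisfies*

$$\|Sr\|_{2,\rho}\le C\|r\|_\omega,\qquad\|\nabla Sr\|_\omega\le C\kappa\|r\|_\omega.\tag{3.2}$$

For the proof we fix $r\ne0$ and write $v=Sr$ and $M=(\psi,|r|)$. By positivity and Lemma 2.1,

$$(\rho,|v|)\le(\rho,S|r|)=M\le C\|r\|_\omega.\tag{3.3}$$

The key fact is that the weighted flux of $v$ through its level sets is at most $M$, whatever the field $b$.

**Lemma 3.2** *Every Borel function $g\ge0$ on $\mathbb R$ satisfies*

$$\int_D\psi\,g(v)|\nabla v|^2\,dx\le M\int_{\mathbb R}g(t)\,dt.\tag{3.4}$$

*Proof* It is enough to consider continuous $g$ with compact support. Let $F''=g$ and $F(0)=F'(0)=0$. Then $F\ge0$ and $|F'|\le\int g$. As $\nabla v\in L^4(D)$, we have $F(v)\in H^2\cap H^1_0$, and

$$0\le(\rho,F(v))=(\psi,\mathcal AF(v))=\int_D\psi\big(F'(v)r-g(v)|\nabla v|^2\big)\,dx.\qquad\square$$

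We exploit (3.4) by the truncation technique for equations with $L^1$ data; cf. [4].

**Lemma 3.3** *Let $O$ be a ball with closure in $D$, or a set $D_\eta$ with $0<\eta\le1$. Let $\ell$ be its diameter and $c_O$ a median of $v$ in $O$. Put*

$$\Lambda_O=\frac{|O|^{-1/2}\|\psi\|_{L^2(O)}}{\inf_O\psi},\qquad\varepsilon_O=\frac{\ell^{2-n}M}{\inf_O\psi},\qquad q(t)=1+\frac{|t-c_O|}{\varepsilon_O}.$$

*Then, for every Borel set $I\subset\mathbb R$,*

$$\int_{O\cap\{v\in I\}}\psi|\nabla v|\le C\ell M\Big(\frac{\Lambda_O}{\varepsilon_O}\int_Iq^{-5/4}\,dt\Big)^{1/2}.\tag{3.5}$$

*Moreover,*

$$\ell^{-2}\int_O\psi|v-c_O|+\ell^{-1}\int_O\psi|\nabla v|\le C\Lambda_OM.\tag{3.6}$$

*Proof* Let $v_t$ be the truncation of $v-c_O$ at the levels $\pm t$. Zero is a median of $v_t$, and (3.4) gives $\int_O|\nabla v_t|^2\le2t\varepsilon_O\ell^{n-2}$. The Sobolev–Poincaré inequality with exponent $6$ yields

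$$|\{x\in O:|v-c_O|>t\}|\le C(\varepsilon_O/t)^3|O|.$$

Hence $\int_Oq(v)^{5/2}\le C|O|$, and the Cauchy–Schwarz inequality gives

$$\int_O\psi\,q(v)^{5/4}\le C\Lambda_O|O|\inf_O\psi\le C\Lambda_O\ell^2M/\varepsilon_O.$$

This bounds the first term of (3.6). Combined by Cauchy–Schwarz with (3.4) for $g=\mathbf 1_Iq^{-5/4}$, it gives (3.5). Taking $I=\mathbb R$ and using $\Lambda_O\ge1$, we bound the second term of (3.6). □

*Proof of Theorem 3.1* The first inequality follows from (2.4), (3.3) and $\rho\le C\omega$. The second is proved in four steps.

*Step 1. Reduction to an interior estimate.* We have $\int_{D\setminus D_\eta}\omega|\nabla v|\le C\eta^{1/2}\|\nabla v\|_\omega$. Fix $\eta$ so small that this term can be absorbed in the second inequality of (2.4) with $j=0$. Since $\omega\le C_\eta\psi$ in $D_\eta$, it remains to prove

$$\int_{D_\eta}\psi|\nabla v|\le C\kappa M.\tag{3.7}$$

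*Step 2. General fields.* Cover $D_\eta$ by $CN$ balls of radius $\eta/2$ centered in $D_\eta$. For each of them $\Lambda_O\le C$, by (2.5). Adding the inequalities (3.6), we obtain (3.7) with $\kappa=N$.

*Step 3. A second flux estimate under Assumption 3.* Let $z_1,z_2,\dots$ be the points of $\beta Z$, and put

$$m(x)=\operatorname{dist}(x/\beta,Z)+\beta^{-1/2},\qquad\phi(x)=\exp\big(\alpha\beta U(x/\beta)\big).$$

Then $\mathcal A\phi/\phi$ equals $\alpha b_0\cdot\nabla U-\alpha^2|\nabla U|^2-\alpha\beta^{-1}\Delta U$, evaluated at $x/\beta$. For a small constant $\alpha>0$ and a large constant $C_1$ we obtain

$$\frac{\mathcal A\phi}{\phi}\ge cm^2-\frac C\beta\sum_i\mathbf 1_{B_i},\qquad|\nabla\log\phi|\le Cm,\qquad B_i=B(z_i,C_1\sqrt\beta).\tag{3.8}$$

By (H1), $\Lambda_{B_i}\le C$.

Given a set $O$ as in Lemma 3.3, let $F$ be the distance function in $\mathbb R$ to the finite set $\{0,c_O,c_{B_1},c_{B_2},\dots\}$. Put $p=F(v)$. Then $p\le|v|$ and $|\nabla p|=|\nabla v|$ a.e. Furthermore, (3.6) gives

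$$\beta^{-1}\int_{B_i}\psi p\le CM.\tag{3.9}$$

We claim that

$$\int_{E_t}\psi\,m\,|\nabla v|\le CM\quad\forall t>0,\qquad E_t=\{t\phi\le p\le2t\phi\}.\tag{3.10}$$

First replace $F$ by the mollification $F_j$ of $(F-1/j)^+$ at scale $1/j$. Then $0\le F_j\le F$, $|F_j'|\le1$ and $\int|F_j''|\le C$. So (3.9) remains valid, and (3.4) implies $(\psi,|\mathcal Ap|)\le CM$.

With $\varphi=t\phi$, the function $H=p\varphi/(p+\varphi)$ belongs to $H^2\cap H^1_0$ and satisfies

$$\mathcal AH=\frac{\varphi^2}{(p+\varphi)^2}\,\mathcal Ap+\frac{\varphi p^2}{(p+\varphi)^2}\,\frac{\mathcal A\phi}{\phi}+\frac{2\varphi^2|\nabla p-p\nabla\log\phi|^2}{(p+\varphi)^3}.$$

By (3.3), $(\psi,\mathcal AH)=(\rho,H)\le M$. Using (3.8) and (3.9), we deduce

$$\int_D\psi\Big(\frac{m^2\varphi p^2}{(p+\varphi)^2}+\frac{\varphi^2|\nabla p-p\nabla\log\phi|^2}{(p+\varphi)^3}\Big)\le CM.$$

We have $F_j'\to F'$ outside a finite set, and $\nabla v=0$ a.e. on each level set of $v$. By Fatou's lemma, the last inequality therefore holds for $p=F(v)$. In $E_t$, the second part of (3.8) shows that the bracket is at least $c(m^2p+|\nabla p|^2/p)\ge cm|\nabla v|$. This proves (3.10).

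*Step 4. Counting the levels.* Set $L=\Lambda_O^4$. By (3.5), the part of $O$ where $p>L\varepsilon_O$ or $p<\varepsilon_O/L$ contributes at most $C\ell M$ to $\int\psi|\nabla v|$. The rest of $O$ is covered by $C(1+\log\Lambda_O+\operatorname{osc}_O\log\phi)$ sets $E_t$. Consequently, for every measurable $O'\subset O$,

$$\int_{O'}\psi|\nabla v|\le CM\Big(\ell+\frac{1+\log\Lambda_O+\operatorname{osc}_O\log\phi}{\inf_{O'}m}\Big).\tag{3.11}$$

Fix $c_0$ so that the balls $B(z_i,4c_0\beta)$ are disjoint and contained in $D$. Let $O=B(z_i,R)$ with $\sqrt\beta\le R\le c_0\beta$. In the double of $O$ we have $|b|\le CR/\beta$. Applying (H1) along chains of balls of radius $\beta/(4R)$, we get $\log\Lambda_O\le CR^2/\beta$. The oscillation of $\log\phi$ obeys the same bound.

In the shell $O'=O\setminus B(z_i,R/2)$ we have $m\ge cR/\beta$, so the right-hand side of (3.11) is at most $CRM$. Sum over dyadic values of $R$, and use (3.6) in $B_i$. The balls $B(z_i,c_0\beta)$ then contribute at most $C\beta M$ to (3.7).

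In the rest of $D_\eta$ we have $m\ge c$. There we apply (3.11) with $O=D_\eta$, for which $\log\Lambda_O+\operatorname{osc}_O\log\phi\le C\beta$ by Lemma 2.1. This proves (3.7) with $\kappa=\beta$. □

## 4 Approximation of the state equation

Let $\mathcal T_h$ be a shape-regular triangulation with elements $T$ of diameter $h_T\le h$. If $\Gamma$ is smooth, we use exact curved triangulations that are regular of order $k$ [3]. Quasi-uniformity is not required. We need two standard properties of the Lagrange interpolation operator $I_h$:

$$\|v-I_hv\|_{H^1(T)}\le Ch_T^j\|\nabla v\|_{H^j(T)},\qquad1\le j\le k,\tag{4.1}$$

$$\|\chi\|_{L^2(T)}+h_T\|\nabla\chi\|_{L^2(T)}\le Ch_T\|\nabla g\|_{L^\infty(T)}\|v_h\|_{L^2(T)},\qquad\chi=gv_h-I_h(gv_h),\tag{4.2}$$

where $g$ is Lipschitz and $v_h\in Y_h$. Both remain valid after the dilation to $D$, where $h_T\le\sigma$.

For $\lambda>0$ put $a_\lambda=a+\lambda(\cdot,\cdot)$ and $G=\lambda(\mathcal A+\lambda)^{-1}$. If $\lambda$ is large, $a_\lambda$ is coercive. Let $P$ be its Galerkin projection onto $Y_h$, and let $Q=I-P$.

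**Lemma 4.1** *There are constants $\lambda$ and $\sigma_0>0$ such that, for $\sigma\le\sigma_0$ and every weight $w$ of rate $\mu_2$,*

$$\|Gf\|_{j+2,w}\le C\|f\|_{j,w},\qquad0\le j\le k-1,\tag{4.3}$$

$$\|Qv\|_{1,w}\le C\sigma^j\|\nabla v\|_{j,w},\qquad1\le j\le k,\tag{4.4}$$

$$\|Qv\|_w\le C\sigma\|Qv\|_{1,w},\qquad\|G^kQv\|_w\le C\sigma^k\|Qv\|_{1,w}.\tag{4.5}$$

*Here $f$ and $v\in H^1_0(D)$ are any functions for which the right-hand sides are finite.*

*Proof* Write $|f|_{j,\zeta}=\sum_{i\le j}\|\zeta\nabla^if\|_{L^2(D)}$. For $\zeta_x=e^{-(\mu_2+1)|\cdot-x|}$, (2.2) gives $c[f](x)\le|f|_{0,\zeta_x}\le C\int_D\zeta_x[f]$. Hence

$$\|f\|_w\asymp\int_Dw(x)\,|f|_{0,\zeta_x}\,dx.$$

It is therefore enough to prove the inequalities in the norms $|\cdot|_{j,\zeta}$, for all $\zeta>0$ with $|\nabla\log\zeta|\le\mu_2+1$.

For large $\lambda$, Young's inequality gives

$$\min\{a_\lambda(v,\zeta^2v),a_\lambda(\zeta^2v,v)\}\ge\tfrac12\|\zeta\nabla v\|_{L^2}^2+\tfrac\lambda2\|\zeta v\|_{L^2}^2.$$

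Thus $G$ and $G^*$ are bounded from $|\cdot|_{0,\zeta}$ to $|\cdot|_{1,\zeta}$. Now (2.3) and induction on $j$ give (4.3) for both operators.

For $v\in Y_h$, (4.2) shows that replacing $\zeta^2v$ by $I_h(\zeta^2v)$ changes $a_\lambda(v,\zeta^2v)$ by at most

$$C\|\zeta\nabla v\|_{L^2}\|\zeta v\|_{L^2}+C\lambda\sigma\|\zeta v\|_{L^2}^2,$$

with $C$ independent of $\lambda$. So $a_\lambda(v,I_h(\zeta^2v))\ge c|v|_{1,\zeta}^2$ if $\lambda$ is large and $\sigma$ is small. Also $|I_h(\zeta^2v)|_{1,1/\zeta}\le C|v|_{1,\zeta}$. Céa's argument and (4.1) now yield (4.4).

Finally, let $g\in L^2(D)$ and $z=(G^*)^{i+1}g$. Galerkin orthogonality gives

$$(G^iQv,g)=\lambda^{-1}a_\lambda(Qv,z-I_hz).$$

The norm $|z-I_hz|_{1,1/\zeta}$ is at most $C\sigma|g|_{0,1/\zeta}$ if $i=0$, and at most $C\sigma^k|g|_{0,1/\zeta}$ if $i=k$. This proves (4.5). □

**Theorem 4.2** *Under Assumptions 1 and 2, set $\delta=h^2\beta^2+h^{2k}\beta^{2k+n}$. There are constants $\delta_0>0$ and $C$, independent of $h$, $\beta$ and $b$, with the following property. If $\delta\le\delta_0$, then (1.2) has a unique solution for every $u\in L^2(\Omega)$, and*

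$$\|S-S_h\|\le C\delta\,\|S\|.\tag{4.6}$$

*If moreover $u>0$ and $|\nabla u|\le\beta u$, then*

$$\operatorname{err}(Su,S_hu)\le C\delta.\tag{4.7}$$

*Under Assumption 3, the same holds with $\delta=h^2\beta^2+h^{2k}\beta^{2k+1}$ and with constants depending on $b_0$ and $U$.*

*Proof* In both cases $\delta=\sigma^2+\kappa\sigma^{2k}$. Let $y=Su$, and let $y_h$ be any solution of (1.2). We first show that, with the notation (3.1),

$$\|y-y_h\|_\rho\le C\delta\|u\|_\omega.\tag{4.8}$$

*Step 1. The residual.* Define $\tilde y=(\mathcal A+\lambda)^{-1}(u+\lambda y_h)$ and $e=y_h-\tilde y$. Then $P\tilde y=y_h$, and so

$$e=-Q\tilde y,\qquad\tilde y=Sf\ \text{ with }f=u+\lambda e,\qquad y_h-y=e+\lambda Se.$$

Iterating the resolvent identity, we have

$$S=\lambda^{-1}(G+\dots+G^i)+SG^i,\qquad i\ge1.\tag{4.9}$$

With $i=2k$, this splits $\tilde y$ into $y_1+y_2$, where $y_2=SG^{2k}f$. By (4.3), $\|y_1\|_{2,\omega}\le C\|f\|_\omega$. By (2.4), (3.2) and (4.3),

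$$\|\nabla y_2\|_{k,\omega}\le C\big(\|G^{2k}f\|_{k-1,\omega}+\|\nabla y_2\|_\omega\big)\le C\kappa\|G^kf\|_\omega.$$

Now (4.4) and (4.5) imply

$$\begin{aligned}\|e\|_{1,\omega}&\le C\sigma\|f\|_\omega+C\kappa\sigma^k\|G^kf\|_\omega\\&\le C(\sigma+\kappa\sigma^k)\|u\|_\omega+C\delta\|e\|_{1,\omega}.\end{aligned}$$

If $\delta_0$ is small, the last term is absorbed. Using (4.5) again, we obtain

$$\|G^ke\|_\omega\le C\delta\|u\|_\omega.\tag{4.10}$$

*Step 2. Proof of (4.8).* From (4.9) with $i=k$, together with (4.3), (3.2) and (4.10), we get

$$\|Se\|_{2,\rho}\le C\|e\|_\rho+C\delta\|u\|_\omega.$$

On the other hand, (4.4), (4.5) and (3.2) give

$$\|e\|_\rho\le C\sigma^2\|\tilde y\|_{2,\rho}\le C\sigma^2\big(\|u\|_\omega+\|Se\|_{2,\rho}\big).$$

For small $\sigma$, these two inequalities imply $\|e\|_\rho+\|Se\|_{2,\rho}\le C\delta\|u\|_\omega$, and (4.8) follows. Taking $u=0$ proves uniqueness, and hence existence.

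*Step 3. Proof of (4.6).* Suppose that $E=y-y_h\ne0$, and choose $\rho(x)=\int_De^{-|x-z|}[E](z)\,dz$. This is a weight of rate $1$. It satisfies $\rho\ge c[E]$ by (2.2), and $\|\rho\|_{L^2}\le C\|E\|_{L^2}$. Hence

$$\|E\|_{L^2}^2\le C\|E\|_\rho\le C\delta\|\psi\|_{L^2}\|u\|_{L^2}\le C\delta\|S\|\,\|E\|_{L^2}\|u\|_{L^2}.$$

*Step 4. Proof of (4.7).* After scaling, $u$ is a weight of rate $1$, so $[y]$ has rate $\mu_0$. Given $x_0\in D$, choose $\rho=e^{-\mu_1|\cdot-x_0|}$. By (2.6),

$$\|u\|_\omega\le C(u,\psi)=C(y,\rho)\le C[y](x_0).$$

Since $[y-y_h](x_0)\le C\|y-y_h\|_\rho$ by (2.2), the result follows from (4.8). □

## 5 Optimality of the error estimates

Let $\tau_b$ be the solution of (1.1) for $u=1$. An *algorithm with $K$ measurements* assigns to every smooth $b\in\mathcal B_\beta$ a function $\tilde\tau_b\in L^2(\Omega)$ that depends only on $K$ numbers $L_1(b),\dots,L_K(b)$. Each $L_i$ is a linear functional on $C^\infty(\bar\Omega)^n$ and may be chosen in terms of the previous values. The processing of these numbers is unrestricted, and the algorithm may depend on $\beta$.

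The definition covers every scheme that accesses $b$ through $K$ point values or moments. It also covers (1.2), whose matrix depends on $b$ through at most $C\,\#\mathcal T_h$ linear functionals.

**Theorem 5.1** *Under Assumption 1 and for $\beta\ge\beta_0$, every algorithm with $K\ge1$ measurements satisfies*

$$\sup_{b\in\mathcal B_\beta\cap C^\infty(\bar\Omega)^n}\operatorname{err}(\tau_b,\tilde\tau_b)\ge c\min\{1,K^{-2k/n}\beta^{2k+n}\},$$

*where $c$ and $\beta_0$ depend only on $\Omega$ and $k$.*

As is usual in information-based complexity [20], we construct two fields that the algorithm cannot distinguish. The first confines the diffusion to a channel that fills a fixed fraction of the domain. The channel follows a Hilbert curve whose parts are moved apart, in the spirit of Osgood's curves; see [18].

**Lemma 5.2** *There is a smooth $V\ge0$ such that $b=\nabla V$ satisfies the scaled bounds (2.1) with $1/2$ in place of $1$, and $|\nabla^kb|\le C$. It has the following property. Put*

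$$w=e^{-V},\qquad\tau=S1,\qquad\psi=S^*w,\qquad M=(w,\tau).$$

*Then $D_2$ contains at least $cN$ disjoint balls of a fixed radius in which*

$$\psi|\nabla\tau|\ge cM,\qquad\psi|\nabla^j\tau|\le CM,\quad1\le j\le k+1.\tag{5.1}$$

*Proof* *Step 1. The channel.* Hilbert's construction [18, Chapter 2] orders the points of $\{0,\dots,2^l-1\}^n$, starting at the origin. Consecutive points are neighbors, and each dyadic subcube is traversed without interruption. Apply to each coordinate the map

$$i\longmapsto\ell_0\sum_{t=1}^i\big(1+\nu(t)\big),$$

where $2^{\nu(t)}$ is the largest power of $2$ dividing $t$, and $\ell_0$ is a constant fixed below. The image of $i$ is at most $2\ell_0i$. We obtain points $P_0=0,P_1,\dots$ of a stretched grid. Choose $2^l\asymp\beta$ so that the grid lies in $\frac12D$.

The curve $\gamma$ consists of the edges $[P_j,P_{j+1}]$ and an exit segment. The latter leaves the origin in the direction $-e_1$ and ends at the first point $x_*$ with $d(x_*)=3$. The length of $\gamma$ in every unit ball is bounded, so its total length is at most $CN$.

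Points that come from different dyadic cubes of side $2^i$ are at distance at least $(1+i)\ell_0$. Therefore

$$|j-j'|\le2^{n(1+|P_j-P_{j'}|/\ell_0)}.\tag{5.2}$$

Any two points of $\gamma$ can be moved to vertices $P_j,P_{j'}$ of their respective edges without increasing their distance. Indeed, a point of the exit segment is moved to the origin. If two edges span the same interval of the same coordinate, move both points to its lower end. Otherwise move each point in turn along its edge towards the other.

Let $d_\gamma=\operatorname{dist}(\cdot,\gamma)$, and let $\theta_0$ be a mollifier supported in the unit ball. Set $V=\varepsilon_0\,d_\gamma*\theta_0$. For a small constant $\varepsilon_0$, the field $b=\nabla V$ has the required bounds, and $w\asymp e^{-\varepsilon_0d_\gamma}$. We take $\ell_0=4n/\varepsilon_0$. Since $\mathcal A=-w^{-1}\operatorname{div}(w\nabla\,\cdot)$,

$$\psi=w\tau,\qquad M=\int_D\psi=\int_Dw|\nabla\tau|^2.$$

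*Step 2. $M\ge cN^3$.* For $x\in\mathbb R^n$, choose measurably a nearest point $x^\circ\in\gamma$. Let $J(x)$ be the index of an edge that contains $x^\circ$, with index $0$ for the exit segment.

If $|x-z|\le1$, then $|x^\circ-z^\circ|\le2d_\gamma(x)+2$. So (5.2) gives

$$|J(x)-J(z)|\le Ce^{\varepsilon_0d_\gamma(x)/2}.$$

Within distance $2$ of $\partial D$, the function $J$ itself obeys this bound. Indeed, there either $J=0$, or $d_\gamma\ge c\beta$ and $J\le CN$.

Thus $\Phi=\min\{1,d\}\,(J*\theta_0)$ belongs to $H^1_0(D)$ and satisfies $w|\nabla\Phi|^2\le C$. In $B(P_j,1)$ we have $w\ge c$ and $\Phi\ge j-C$. Consequently

$$cN^2\le(w,\Phi)=\int_Dw\nabla\tau\cdot\nabla\Phi\le C(MN)^{1/2}.$$

*Step 3. $T:=\max_\gamma\tau\ge cM/N$.* Let $\bar\tau(x)$ be the mean of $\tau$ in $D(x,1)$. By Poincaré's inequality,

$$|\bar\tau(z)-\bar\tau(z')|\le C\big(M/w(z)\big)^{1/2}\quad\text{if }|z-z'|\le1.$$

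Along the segment from $x\in D$ to $x^\circ$, the function $d_\gamma$ decreases at unit speed. Summing a geometric series and using Lemma 2.1, we obtain

$$\tau(x)\le C\bar\tau(x)\le CT+C\big(M/w(x)\big)^{1/2}.$$

Multiply by $w\le1$ and integrate. This gives $M\le CN(T+\sqrt M)$. By Step 2, the term $CN\sqrt M$ can be absorbed when $\beta$ is large.

*Step 4. Conclusion.* Let $x\in\gamma$. Apply (3.6) with $\rho=w$, $r=1$ and $O=B(x,2)$. Together with interior regularity and (2.5), it yields

$$\sup_{B(x,1)}\psi|\nabla^j\tau|\le C\psi(x)\Big(1+\int_{B(x,2)}|\nabla\tau|\Big)\le CM,\qquad1\le j\le k+1.\tag{5.3}$$

By Lemma 2.1 and Friedrichs' inequality in $B(x_*,6)$, we have $\tau(x_*)^2\le CM$. Steps 2 and 3 give $T^2\ge cNM$. As $w\asymp1$ on $\gamma$,

$$\int_\gamma\psi|\nabla\tau|\,ds\ge c\big(T^2-\tau(x_*)^2\big)\ge cNM.$$

The integrand is at most $CM$, and the length is at most $CN$. Hence $\psi|\nabla\tau|\ge cM$ on a subset of $\gamma$ of length at least $cN$. This subset contains at least $cN$ points at mutual distance greater than $2$. By (2.5) and (5.3) with $j=2$, the lower bound persists, with a smaller constant, in balls of a fixed radius around them. □

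*Proof of Theorem 5.1* We use the field $b$ and the notation of Lemma 5.2.

*Step 1. An auxiliary mesh.* Let $c_1>0$ be a small constant. Take a quasi-uniform mesh whose scaled size satisfies

$$\sigma\le\min\{\beta K^{-1/n},\,c_1N^{-1/(2k)}\}\le C\sigma.$$

For this mesh $\delta\le2c_1^2$, so (4.8) holds for every field of the class.

Consider the $K$ functionals that the algorithm selects for the input $b$, together with those that determine the Galerkin matrix on this mesh. Their number is less than an integer $K'\asymp N\sigma^{-n}$. If $s=c_2\sigma$ with $c_2$ small, the balls of Lemma 5.2 contain $2K'$ disjoint balls $B(x_i,s)$. Note that $K's^n\asymp N$.

*Step 2. Local perturbations.* Fix a nonzero $\theta\in C_c^\infty(B(0,1))$. For each $i$, choose orthonormal coordinates in which $\nabla\tau(x_i)=g_ie_1$ with $g_i>0$. With $\xi=(x-x_i)/s$, define

$$\chi_i=g_is^{k+1}(\partial_2\theta)(\xi),\qquad X_i^0=s^{k-1}\big((\partial_2\Delta\theta)(\xi)\,e_1-(\partial_1\Delta\theta)(\xi)\,e_2\big).$$

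Then $\operatorname{div}X_i^0=0$ and $X_i^0\cdot g_ie_1=\Delta\chi_i$. Hence

$$q_i:=\mathcal A\chi_i+X_i^0\cdot\nabla\tau=b\cdot\nabla\chi_i+X_i^0\cdot(\nabla\tau-g_ie_1).$$

By (5.1), $|\nabla^jq_i|\le Cg_is^{k-j}$ for $0\le j\le k$.

Let $\Pi(x)$ be the orthogonal projection onto $\nabla\tau(x)^\perp$, and put

$$X_i=X_i^0-q_i\frac{\nabla\tau}{|\nabla\tau|^2},\qquad W_i=g_i^{-1}\Pi\nabla\chi_i.$$

These smooth fields are supported in $B(x_i,s)$ and satisfy

$$\mathcal A\chi_i+X_i\cdot\nabla\tau=0,\qquad W_i\cdot\nabla\tau=0.\tag{5.4}$$

For $0\le j\le k-1$, the derivatives of order $j$ of $X_i$, $W_i$ and their divergences are bounded by $Cs^{k-1-j}$.

Given $t\in[-1,1]^{2K'}$ and $\varepsilon>0$, set

$$b'=b+\sum_it_i(\varepsilon^2X_i+\varepsilon W_i),\qquad\chi=\varepsilon^2\sum_it_i\chi_i.$$

If $\varepsilon$ is small, $b'$ satisfies the scaled bounds (2.1). Primes will denote the objects associated with $b'$; in particular $\psi'=(S')^*w$.

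*Step 3. Choice of $t$.* We require that the functionals of Step 1 vanish on $b'-b$, and that $(\chi,w)=0$. These are at most $K'$ homogeneous linear conditions on $t$. Let $t$ be an extreme point of the intersection of their solution space with $[-1,1]^{2K'}$. At least $K'$ of its coordinates equal $\pm1$.

The algorithm gives the same output for $b$ and $b'$. Moreover, $S_h=S_h'$. For $u=\mathbf 1_{B(x_i,1)}$, (4.8) with $\rho=w$ and (2.5) give

$$|(u,\psi)-(S_hu,w)|\le C\delta(u,\psi),\qquad|(u,\psi')-(S_hu,w)|\le C\delta(u,\psi').$$

If $c_1$ is small, it follows that $(u,\psi')\ge\frac13(u,\psi)$. By (2.5) and (5.1),

$$g_i\psi'(x_i)\ge c\,g_i\psi(x_i)\ge cM.\tag{5.5}$$

*Step 4. The exit times differ.* By (5.4),

$$\mathcal A'(\tau+\chi)=1+(b'-b)\cdot\nabla\chi.$$

Test this identity with $\psi'$ and use $(\chi,w)=0$. After an integration by parts we get

$$(\tau-\tau',w)=\sum_it_i^2\Big(\frac{\varepsilon^3}{g_i}\int_D\psi'|\Pi\nabla\chi_i|^2-\varepsilon^4\int_D\chi_i\operatorname{div}(\psi'X_i)\Big).$$

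Interior $W^{2,p}$ estimates and (2.5) imply $|\nabla\psi'|\le C\psi'$ in $D_1$, uniformly in the class. The second integral is therefore bounded in absolute value by $Cg_i\psi'(x_i)s^{2k+n}$.

Since $\Pi=\Pi(x_i)+O(s)$ and $\partial_2^2\theta\not\equiv0$, the first integral is at least $cg_i^2\psi'(x_i)s^{2k+n}$, provided that $c_2$ is small. None of these constants depends on $\varepsilon$. Fixing $\varepsilon$ small and using (5.5), we obtain

$$(\tau-\tau',w)\ge cMK's^{2k+n}\ge cMN\sigma^{2k}.\tag{5.6}$$

Suppose that the errors of the algorithm for $b$ and $b'$ are both at most $E\le1/2$. As the outputs coincide,

$$[\tau-\tau']\le E\big([\tau]+[\tau']\big)\le4E[\tau].$$

By (2.2) and (2.6), $(\tau-\tau',w)\le CE\|\tau\|_w\le CEM$. Comparison with (5.6) yields

$$E\ge cN\sigma^{2k}\ge c\min\{1,K^{-2k/n}\beta^{2k+n}\}.\qquad\square$$

A quasi-uniform mesh has $O(h^{-n})$ elements, so Theorems 4.2 and 5.1 combine as follows. The error is taken to be infinite if (1.2) is singular.

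**Corollary 5.3** *Let Assumption 1 hold, let $\beta\ge\beta_0$, and let the meshes be quasi-uniform. Put $\mathcal E=\sup_{b\in\mathcal B_\beta}\operatorname{err}(S1,S_h1)$. Then*

$$\mathcal E\ge c\min\{1,h^{2k}\beta^{2k+n}\}.$$

*If $h^{2k}\beta^{2k+n}$ is below a fixed constant, then also*

$$\mathcal E\le C\big(h^2\beta^2+h^{2k}\beta^{2k+n}\big).$$

*In that range, linear elements satisfy $\mathcal E\asymp h^2\beta^{n+2}$. For every $k$, and along any sequence of pairs $(h,\beta)$, we have $\mathcal E\to0$ if and only if $h^{2k}\beta^{2k+n}\to0$.*
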